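# Which Fourier Weights Make the Low-Degree Algorithm an Agnostic PAC Learner?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-degree algorithm gives weight one to the Fourier coefficients of the label up to a fixed degree and discards the rest. For half-spaces and polynomial-approximated classes, its error is known to be at most $2\mathsf P_{opt}+\epsilon$, where $\mathsf P_{opt}$ is the least error in the class. We ask what other weights can achieve. We give explicit, data-independent weights that attain $\mathsf P_{opt}+\epsilon$ for every noise-stable class, under product distributions on the cube and under the Gaussian distribution. For half-spaces, the degree is $O(\epsilon^{-3}\log\frac1\epsilon)$, and on the uniform cube every choice of weights needs degree $\Omega(\epsilon^{-3})$. We also prove that a fixed continuous weight profile learns half-spaces agnostically exactly when its reciprocal is a Bernstein function. Lastly, we show that the approximation factor of unweighted $\mathcal L_2$-polynomial regression with the best threshold is exactly $5/4$.

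## I. Introduction

We consider least-squares methods for binary classification in the agnostic PAC model [3]. The learner receives independent samples from a distribution $D$ on $\mathcal X\times\{-1,1\}$, with no assumption on how the label depends on the features. Its goal is a classifier with error at most $\mathsf P_{opt}+\epsilon$, where $\mathsf P_{opt}$ is the least error in a given class.

Heidari and Szpankowski [1] analyzed two such methods, $\mathcal L_2$-polynomial regression and the low-degree algorithm [4], and obtained bounds of the form $2\mathsf P_{opt}+\epsilon$. They later removed the factor $2$ for juntas [2]. For classes such as half-spaces, the standard way to remove it is to replace the square loss by the absolute loss [5]. The fitted polynomial is then the solution of a linear program and is no longer a linear function of the labels.

In this paper, we keep linearity and reconsider the sharp cutoff in the degree. We multiply each empirical Fourier coefficient of degree $j$ by a weight $w(j)$, fixed before the data is seen, and threshold the sum. *For which weights is this an agnostic learner, and how large must the degree be?* We show that such weights exist and that they must decay slowly. The familiar exponential and Fejér weights fail.

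### A. Our approach

Let $f$ be the conditional mean of the label and let $q$ be a smoothed version of $f$. As in [1], $\mathsf P_{opt}$ is at least about $\frac12-\frac12\|q\|_1$. The error of $\mathsf{sign}[q]$ equals $\frac12-\frac12\langle f,\mathsf{sign}[q]\rangle$. Hence, no factor is lost if
$$\langle f-q,\ \mathsf{sign}[q]\rangle\ge0,$$
that is, if $q$ does not overstate its own accuracy.

This inequality holds for every $f$ when the smoothing operator is the resolvent of a Markov process, for instance when $w(j)=1/(1+tj)$. We prove that a version with $\tanh$ in place of the sign survives when the resolvent is given an exponential tail, which allows an early truncation.

For the converse, we construct labels that force $1/w$ to grow at most linearly until $w$ has dropped to order $\epsilon$. Majority functions force $w$ to be of order one at some degree of order $\epsilon^{-2}$. Together, these two constraints give the exponent $3$.

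### B. Summary of the Results

**1)** Under a product distribution on $\{-1,1\}^d$ or the Gaussian distribution, the weights $w(j)=u/(u+e^{utj}-1)$, with suitable $u$ and $t$, attain error $\mathsf P_{opt}+\epsilon$ for every noise-stable class (Theorem 1). Degree $O(\epsilon^{-3}\log\frac1\epsilon)$ suffices for half-spaces.

**2)** For half-spaces on the uniform cube, with exact coefficients and the best threshold:

- Any real weights with excess error at most $\epsilon$ have degree $\Omega(\epsilon^{-3})$ (Theorem 2). This matches the upper bound up to the logarithm, which we leave open.
- For a continuous profile with $\omega(0)=1$, the excess error of the weights $\omega(tj)$ vanishes as $t\to0$ if and only if $1/\omega-1$ is a Bernstein function (Theorem 3).

**3)** Under any marginal, the $\mathcal L_2$-polynomial regression of [1], unchanged, has approximation factor $5/4$ for polynomial-approximated classes. The constant is optimal, already for half-spaces on the uniform cube (Theorem 4).

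### C. Related Works

Kearns, Schapire and Sellie [3] showed that the low-degree algorithm is a weak agnostic learner, and Kalai et al. [5] obtained the factor $8$. The factor $2$ is due to Jackson [6], using randomized rounding (see also [7]), and to [1]. It is the best factor we know of for these algorithms beyond juntas [2]. We take the use of a random threshold in the analysis from [5].

Several nonlinear methods attain $\mathsf P_{opt}+\epsilon$. They include $\mathcal L_1$ regression [5], agnostic boosting [10], [11], repeated regression and recalibration [12], and, for Gaussian half-spaces, least squares followed by a search in a low-dimensional subspace [13]. The inequality above is a one-sided form of the calibration used in [12]. Here it holds without iteration.

By smoothing and truncating the target concept, [8] and [9] show that degree $O(\epsilon^{-2}\log\frac1\epsilon)$ suffices for $\mathcal L_1$ regression on half-spaces. We do not improve that running time. Indeed, Theorem 2 shows that linear weighting needs a polynomially larger degree.

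Our operator is a geometric average of noise operators, like those used in label propagation [14]. The links between resolvents, maximum principles and Bernstein functions are classical [15], [16]. What we add is their equivalence with agnostic learning, together with the degree bounds.

## II. Preliminaries

**Notation:** Let $(\mathbf X,Y)\sim D$ and $f(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$. Every $f$ with values in $[-1,1]$ arises in this way. Inner products and norms refer to the marginal $D_{\mathbf x}$, which has finite moments. We set $\mathsf{sign}[0]=1$. The space of polynomials of degree at most $k$ on $\mathcal X$ is $\mathcal P_k$, and its dimension is $N_k\le(d+1)^k$. The error of a classifier $c$ is
$$\mathrm{err}(c)=\mathbb P\{Y\ne c(\mathbf X)\}=\tfrac12-\tfrac12\langle f,c\rangle. \tag{1}$$
For a class $\mathcal C$, let $\mathsf P_{opt}=\inf_{c\in\mathcal C}\mathrm{err}(c)$. Following [1], $\mathcal C$ is *$(\eta,k)$-approximated* if each member is within $\mathcal L_2$ distance $\eta$ of $\mathcal P_k$.

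We use the standard VC bound [21]: over a class of VC dimension $V$, the expected largest gap between true and empirical error on $n$ samples is $O(\sqrt{V/n})$.

### A. Fourier Expansion and the Noise Operator

Until the end of Section IV, $D_{\mathbf x}$ is a known product distribution on $\{-1,1\}^d$ or the standard Gaussian distribution. Let $\{\psi_S\}$ be the orthonormal basis of normalized parities or of Hermite polynomials, respectively [19]. Write $|S|$ for the degree of $\psi_S$, and $h_S=\langle h,\psi_S\rangle$.

The noise operator is defined by $T_t\psi_S=e^{-t|S|}\psi_S$. Equivalently, $T_th(\mathbf x)=\mathbb E[h(\mathbf X')\mid\mathbf X=\mathbf x]$ for an exchangeable pair $(\mathbf X,\mathbf X')$. On the cube, $\mathbf X'$ resamples each coordinate independently with probability $1-e^{-t}$. In the Gaussian case, the pair is $e^{-t}$-correlated. The noise sensitivity of a classifier is
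$$\mathsf{NS}_t(c)=\mathbb P\{c(\mathbf X)\ne c(\mathbf X')\}=\tfrac12\sum_S(1-e^{-t|S|})c_S^2 .$$
A class is *noise-stable* if $\mathsf{NS}_t(\mathcal C)=\sup_{c\in\mathcal C}\mathsf{NS}_t(c)$ tends to zero with $t$.

**Fact 1** ([17], [18]). *Every half-space $c$ satisfies $\mathsf{NS}_t(c)\le2\sqrt t$.*

The Gaussian case follows from the uniform case by the central limit theorem. Since $\min(x,1)\le(1-e^{-x})/(1-e^{-1})$ for $x\ge0$, every half-space satisfies
$$\sum_S\min(|S|/J,\,1)\,c_S^2\le7/\sqrt J\qquad\text{for all }J>0. \tag{2}$$

## III. PAC Learning with Weighted Fourier Coefficients

For real weights $w(0),w(1),\dots$, define
$$M_wf=\sum_Sw(|S|)f_S\psi_S .$$
The *degree* of $w$ is the largest $j$ with $w(j)\neq0$.

> **Algorithm 1: Weighted Fourier Learning**
>
> **Input:** Weights $w$ of degree $k$, and samples $(\mathbf x(i),y(i))$, $1\le i\le 2n$.
>
> 1. For each $|S|\le k$, compute $a_S=\frac1n\sum_{i\le n}y(i)\psi_S(\mathbf x(i))$.
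> 2. Form $\hat q=\sum_{|S|\le k}w(|S|)\,a_S\psi_S$.
> 3. Choose $\theta$ minimizing the error of $\mathsf{sign}[\hat q-\theta]$ on the other $n$ samples.
> 4. **Return** $\hat g=\mathsf{sign}[\hat q-\theta]$.

If $0<w(j)\le1$ for $j\le k$, this is a form of ridge regression, because $M_wf$ minimizes
$$\mathbb E(Y-p(\mathbf X))^2+\sum_{|S|\le k}\big(1/w(|S|)-1\big)p_S^2$$
over $p\in\mathcal P_k$. Each $a_S$ has mean $f_S$ and variance at most $1/n$. Therefore, when $|w|\le1$,
$$\mathbb E\|\hat q-M_wf\|_2\le\sqrt{N_k/n}. \tag{3}$$

## IV. Noise-Stable Classes

We begin with a lower bound on the error of a concept. It is the weighted counterpart of [1, Lemma 2].

**Lemma 1.** *If $w$ is bounded and a classifier $c$ satisfies $|M_wc|\le1$, then*
$$\mathrm{err}(c)\ge\tfrac12-\tfrac12\|M_wf\|_1-\tfrac12\sum_S(1-w(|S|))c_S^2 .$$

*Proof.* Since $M_w$ is self-adjoint,
$$\langle f,c\rangle=\langle M_wf,c\rangle+\langle f,c-M_wc\rangle\le\|M_wf\|_1+\|c-M_wc\|_1.$$
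The assumption gives $|c-M_wc|=1-c\,M_wc$ pointwise. The claim follows from Parseval's identity and (1). ∎

Fix $t>0$ and $u\in(0,1)$, and define
$$w_*(j)=\frac{u}{u+e^{utj}-1}=\sum_{i\ge1}u(1-u)^{i-1}e^{-iutj}. \tag{4}$$
Thus $M_{w_*}$ is an average of noise operators and does not increase the supremum norm. The geometric distribution in (4) has mean $1/u$, so Jensen's inequality gives $w_*(j)\ge e^{-tj}$. The following lemma is the main step of the analysis.

**Lemma 2.** *Let $|f|\le1$, $q=M_{w_*}f$ and $\phi(a)=\tanh(a/(4u))$. Then $\langle f-q,\phi(q)\rangle\ge0$.*

*Proof.* Let $B=T_{ut/2}$, with exchangeable pair $(\mathbf X,\mathbf X')$. From (4), we have $q=B^2(uf+(1-u)q)$. Put $r=B(uf+(1-u)q)$. Then
$$q=Br,\qquad uB(f-q)=r-Bq .$$
Let $\Phi$ be an antiderivative of $\phi$, and set $J=\mathbb E\Phi(r)-\mathbb E\Phi(q)$. Since $B$ is self-adjoint and $\Phi$ is convex,
$$u\langle f-q,B\phi(r)\rangle=\langle r-Bq,\phi(r)\rangle=\mathbb E\big[(r(\mathbf X')-q(\mathbf X))\,\phi(r(\mathbf X'))\big]\ge J. \tag{5}$$

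Next, we replace $B\phi(r)$ by $\phi(q)$. We have $\phi''=-\phi\phi'/(2u)$, so $|\phi''|\le\Phi''/(2u)$. Hence, both functions $\Phi/(2u)\pm\phi$ are convex. Applying Jensen's inequality for $B$ to each of them gives, pointwise,
$$|B\phi(r)-\phi(q)|\le\frac{B\Phi(r)-\Phi(q)}{2u}.$$
The right-hand side has expectation $J/(2u)$, and $|f-q|\le2$. Therefore,
$$|\langle f-q,\ B\phi(r)-\phi(q)\rangle|\le J/u .$$
Combining this with (5) completes the proof. ∎

### A. PAC Learning Bounds

**Theorem 1.** *Let $k\ge\frac1{ut}\ln(1+\frac1u)$, and let $w$ equal $w_*$ up to degree $k$ and zero beyond. For every class $\mathcal C$, the output of Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{err}(\hat g)\le\mathsf P_{opt}+\mathsf{NS}_t(\mathcal C)+u+\frac1{8u}\sqrt{\frac{N_k}n}+O\Big(\frac1{\sqrt n}\Big).$$
*With exact coefficients and the best threshold, the last two terms are absent.*

*Proof.* Let $q$ and $\phi$ be as in Lemma 2. Draw $\Theta$ with distribution function $(1+\phi)/2$, so that $\mathbb E\,\mathsf{sign}[a-\Theta]=\phi(a)$. By (1) and the $1/(4u)$-Lipschitz property of $\phi$,
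$$\inf_\theta\mathrm{err}(\mathsf{sign}[\hat q-\theta])\le\tfrac12-\tfrac12\langle f,\phi(\hat q)\rangle\le\tfrac12-\tfrac12\langle f,\phi(q)\rangle+\frac{\|\hat q-q\|_2}{8u}. \tag{6}$$

Writing $y=|a|/(2u)$, we have $|a|-a\phi(a)=4uy/(e^y+1)\le4u/e$. Hence, Lemma 2 gives
$$\langle f,\phi(q)\rangle\ge\langle q,\phi(q)\rangle\ge\|q\|_1-4u/e .$$
Lemma 1 and the bound $w_*(j)\ge e^{-tj}$ give
$$\tfrac12-\tfrac12\|q\|_1\le\mathsf P_{opt}+\mathsf{NS}_t(\mathcal C).$$
For $j>k$, we have $w_*(j)\le u/(e^{utk}-1)\le u^2$. Together with (3), this yields
$$\mathbb E\|\hat q-q\|_2\le u^2+\sqrt{N_k/n}.$$

We substitute these three bounds into (6) and use $2/e+1/8<1$. Lastly, the thresholds of a fixed $\hat q$ form a class of VC dimension at most one, so Step 3 adds $O(1/\sqrt n)$. ∎

**Corollary 1.** *Let $0<\epsilon\le\frac12$. With $n=O(N_k/\epsilon^4)$, Algorithm 1 has expected error at most*

- *$\mathsf P_{opt}+\epsilon$ for half-spaces, using $k=O(\epsilon^{-3}\log\frac1\epsilon)$;*
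- *$\mathsf P_{opt}+\eta^2/2+\epsilon$ for $(\eta,k_0)$-approximated classes with $k_0\ge1$, using $k=O(k_0\epsilon^{-2}\log\frac1\epsilon)$.*

*Proof.* Take $u=\epsilon/4$. In the first case, take $t=\epsilon^2/64$ and use Fact 1. In the second, take $t=\epsilon/(2k_0)$ and use $\mathsf{NS}_t(\mathcal C)\le(tk_0+\eta^2)/2$. ∎

## V. The Degree Needed for Half-spaces

In this section, the marginal is uniform on $\{-1,1\}^d$ and $\mathcal C$ is the class of half-spaces. We give the algorithm the exact coefficients and the best threshold for each $f$. Its worst-case excess error is
$$\Delta_d(w)=\sup_{|f|\le1}\Big(\min_{\theta\in\mathbb R}\mathrm{err}(\mathsf{sign}[M_wf-\theta])-\mathsf P_{opt}\Big).$$
If $\Delta_d(w)\le\epsilon$, then for every $|f|\le1$ and every half-space $c$, some $\theta$ satisfies
$$\langle f,\mathsf{sign}[M_wf-\theta]\rangle\ge\langle f,c\rangle-2\epsilon. \tag{7}$$

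**Theorem 2.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$, $d\ge\epsilon^{-3}$ and $\Delta_d(w)\le\epsilon$, then $w$ has degree at least $c_0\epsilon^{-3}$.*

The weights may depend on $d$ and $\epsilon$, and they need not be positive or monotone. The following two lemmas hold under the hypotheses of the theorem. They are proved in Appendices A and B.

**Lemma 3.** *We have $w(1)>0$. Rescale $w$ so that $w(1)=1$. Then $|w(j)|<2$ for $1\le j<d$. Moreover, for every odd $N<1/(144\epsilon^2)$, some $j\in(10^{-6}N,N]$ satisfies $|w(j)|\ge\frac13$.*

**Lemma 4.** *Suppose $w(1)=1$. Let $a\ge\log_2(1/\epsilon)$ and $\ell\ge1$ be integers with $2a+2\ell+1\le d$.*

*(a) We have $w(a)\ge-192\epsilon$.*

*(b) If $w(a)$ and $w(a+\ell)$ are positive and $P=\frac1{w(a)}+\frac2{w(a+\ell)}$, then*
$$|w(a+2\ell)|\ge\frac{1-80\sqrt{\epsilon P}}P .$$

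*Proof of Theorem 2.* Apply Lemma 3 with the largest admissible $N$ to obtain a degree $j_0$. Apply it again with the largest odd $N\le j_0/2$ to obtain a degree $a$. Both $a$ and $\ell=j_0-a$ are $\Theta(\epsilon^{-2})$. For small $\epsilon_0$, Lemma 4(a) shows that $w(a),w(j_0)\ge\frac13$.

Let $j_i=a+2^i\ell$, and let $I$ be the largest integer with $2^I\epsilon\le10^{-7}$. Then $2j_I+3\le d$, so the dimension condition of Lemma 4 holds in each use below. Put $\delta_i=80\sqrt{24\cdot2^i\epsilon}$. Summing the geometric series gives $\sum_{i=0}^I\delta_i\le\frac12$.

We show by induction that, for $0\le i\le I$,
$$w(j_i)>0\quad\text{and}\quad Q_i:=\frac1{w(a)}+\frac1{w(j_i)}\le\frac{6\cdot2^i}{\prod_{m<i}(1-\delta_m)}\le12\cdot2^i .$$
This holds for $i=0$. Suppose it holds for some $i<I$, and let $P_i=2Q_i-1/w(a)\le24\cdot2^i$. Lemma 4(b), with $2^i\ell$ in place of $\ell$, gives
$$|w(j_{i+1})|\ge\frac{1-\delta_i}{P_i}\ge\frac1{48\cdot2^i}>192\epsilon .$$
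By Lemma 4(a), $w(j_{i+1})$ is therefore positive. Consequently,
$$Q_{i+1}\le\frac1{w(a)}+\frac{P_i}{1-\delta_i}\le\frac{2Q_i}{1-\delta_i},$$
which completes the induction. Hence, $w(j_I)\ne0$, and $j_I\ge2^I\ell=\Omega(\epsilon^{-3})$. ∎

## VI. Learning with Other Weights

We now consider two common kinds of weights: dilations of a fixed profile, and the sharp cutoff.

### A. Fixed profiles

Let $\omega:[0,\infty)\to\mathbb R$ be continuous with $\omega(0)=1$. Let $\Delta(\omega,t)=\sup_d\Delta_d(w)$ for the weights $w(j)=\omega(tj)$. A *Bernstein function* vanishing at zero is a function of the form
$$g(x)=\beta x+\int_{(0,\infty)}(1-e^{-sx})\,\nu(ds), \tag{8}$$
where $\beta\ge0$ and $\nu$ is a positive measure with $\int\min(1,s)\,\nu(ds)<\infty$. For $\lambda_1,\dots,\lambda_r>0$ and $S\subseteq[r]=\{1,\dots,r\}$, write $\lambda_S=\sum_{i\in S}\lambda_i$.

**Fact 2** ([16, Ch. 4]). *A continuous $g$ with $g(0)=0$ has the form (8) if and only if $\sum_{S\subseteq[r]}(-1)^{|S|}g(x+\lambda_S)\le0$ for all $r\ge1$ and all $x,\lambda_1,\dots,\lambda_r>0$.*

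**Theorem 3.** *If $\omega=1/(1+g)$ with $g$ as in (8), then $\Delta(\omega,t)\to0$ as $t\to0$. For every other $\omega$, we have $\liminf_{t\to0}\Delta(\omega,t)>0$.*

For example, $1/(1+x^\alpha)$ with $\alpha>0$ succeeds exactly when $\alpha\le1$. The noise operator $e^{-x}$, the Fejér profile $\max(1-x,0)$ and the iterated resolvent $(1+x)^{-2}$ all fail. The weights (4) approach $1/(1+tj)$ as $u\to0$.

*Proof. Sufficiency.* Let $f$ be any real function and $q=M_wf$. Since $T_s$ contracts the $1$-norm, $\langle q-T_sq,\mathsf{sign}[q]\rangle\ge0$ for all $s>0$. Dividing by $s$ and letting $s\to0$ gives $\langle Lq,\mathsf{sign}[q]\rangle\ge0$, where $L\psi_S=|S|\psi_S$. By (8),
$$f-q=\beta tLq+\int(q-T_{st}q)\,\nu(ds).$$
Therefore, $\langle f,\mathsf{sign}[q]\rangle\ge\|q\|_1$. In particular, $M_w$ contracts the $1$-norm. Being self-adjoint, it also contracts the supremum norm, so Lemma 1 applies. We split the sum in that lemma at degree $t^{-1/2}$ and use (2). As $\omega$ is positive and nonincreasing,
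$$0\le2\Delta(\omega,t)\le1-\omega(\sqrt t)+7t^{1/4}\longrightarrow0 .$$

*Necessity.* Suppose $\Delta(\omega,t)\to0$ along a sequence $t\to0$. Given $\lambda_1,\dots,\lambda_r>0$, let $H$ act on functions on $\{-1,1\}^r$ by multiplying the parity $z^S=\prod_{i\in S}z_i$ by $\omega(\lambda_S)$. We claim that
$$\mathbb E\big[h\,\mathbf 1\{Hh<0\}\big]\le0\quad\text{whenever $Hh$ has no zero.} \tag{9}$$

Assume instead that this expectation equals $\gamma>0$. After scaling, $|h|\le1$ and $|Hh|\ge4b$ for some $b\in(0,1]$. On disjoint sets of coordinates, take a bit $x_0$, a subcube $W$ of probability $\alpha\le b/4$, and parities $z_i$ of $\lceil\lambda_i/t\rceil$ bits each. Define
$$f=x_0\big(b\,\mathbf 1_{W^c}+\mathbf 1_W\,h(z)\big).$$
The number of Fourier terms of $f$ does not depend on $t$. By continuity of $\omega$, for small $t$ the function $M_wf$ differs from $x_0(b\mathbf 1_{W^c}+\mathbf 1_WHh)$ by less than $b$ everywhere. There are two cases.

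- If $|\theta|\le2b$, the classifier equals $x_0\,\mathsf{sign}[Hh]$ on $W$. Its correlation with $f$ is at most $\langle f,x_0\rangle-2\alpha\gamma$.
- If $|\theta|>2b$, the classifier is constant on $W^c$. Its correlation with $f$ is at most $\alpha$, whereas $\langle f,x_0\rangle\ge b-2\alpha\ge2\alpha$.

Since $x_0$ is a half-space, the excess error stays bounded away from zero. This contradiction proves (9).

Next, we show that $\omega>0$. Otherwise, let $2\lambda$ be its first zero, and take $r=2$ and $\lambda_1=\lambda_2=\lambda$. For small $\delta>0$, let
$$h=z_1z_2+\delta+\delta(z_1+z_2)/\omega(\lambda).$$
Then $Hh=\delta(1+z_1+z_2)$ is negative only at $(-1,-1)$, where $h$ is positive. This contradicts (9).

Thus, $H$ is always invertible. Let $v\in\{-1,1\}^r$ differ from the all-ones vector $e$, and define $h$ by
$$Hh=\mathbf 1_{\{e\}}+\delta\,(1-2\cdot\mathbf 1_{\{v\}}).$$
By (9), $h(v)\le0$. Letting $\delta\to0$ gives
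$$\sum_{S\subseteq[r]}\frac{v^S}{\omega(\lambda_S)}\le0 .$$
We apply this inequality with $r+m$ bits. The first $r$ bits have $v_i=-1$, and the other $m$ have $v_i=1$ and $\lambda_i=2x/m$. After dividing by $2^m$, we obtain
$$\mathbb E\sum_{S\subseteq[r]}\frac{(-1)^{|S|}}{\omega(\lambda_S+2xZ/m)}\le0,\qquad Z\sim\mathrm{Binomial}(m,\tfrac12).$$
As $m\to\infty$, the law of large numbers yields the condition of Fact 2 for $g=1/\omega-1$. ∎

### B. The sharp cutoff

Lastly, we return to $\mathcal L_2$-polynomial regression as defined in [1, Algorithm 1]. Given $n$ samples, it finds $\hat p\in\mathcal P_k$ with the least empirical square loss. It outputs $\mathsf{sign}[\hat p-\theta]$, where $\theta\in[-1,1]$ minimizes the empirical error. Let $p_k^*$ denote the projection of $f$ onto $\mathcal P_k$.

**Theorem 4.** *(a) For any marginal and any $(\eta,k)$-approximated class, the expected error of this algorithm is at most*
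$$\tfrac54\mathsf P_{opt}+\tfrac12\eta+O\big(\sqrt{N_k/n}\big).$$
*(b) For every $C<\frac54$, there is a number $\pi_0>0$ such that the following holds for all sufficiently large $k$. Some distribution with uniform marginal on a cube has $\mathsf P_{opt}=\pi_0$ for half-spaces, while $\mathrm{err}(\mathsf{sign}[p_k^*-\theta])\ge C\pi_0$ for every $\theta$.*

*Proof.* Part (b) is proved in Appendix C. For (a), draw $\Theta$ with density $1-|\theta|$ on $[-1,1]$. For $y\in\{-1,1\}$ and $p\in\mathbb R$, we have $\mathbb P\{\mathsf{sign}[p-\Theta]\ne y\}=R(yp)$, where
$$R(a)=\begin{cases}1,&a\le-1,\\ 1-(1+a)^2/2,&-1\le a\le0,\\ (1-a)^2/2,&0\le a\le1,\\ 0,&a\ge1.\end{cases}$$
We claim that, for every $c\in\{-1,1\}$,
$$R(yp)\le\tfrac54\,\mathbf 1\{y\ne c\}+\tfrac12(p-y)(p-c). \tag{10}$$
Put $a=yp$. If $c=y$, the claim is $R(a)\le(1-a)^2/2$, which holds on each piece. If $c=-y$, the claim is $R(a)+(1-a^2)/2\le\frac54$. Here the left-hand side is at most $1$ for $|a|\ge1$, equals $1-a$ on $[0,1]$, and equals $1-a-a^2\le\frac54$ on $[-1,0]$.

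Now fix $c\in\mathcal C$ and $p_c\in\mathcal P_k$ with $\|c-p_c\|_2\le\eta$. Under the empirical distribution $\hat D$, the residual $\hat p-Y$ is orthogonal to $\mathcal P_k$ and has norm at most one. Hence,
$$\langle\hat p-Y,\hat p-c\rangle_{\hat D}=\langle\hat p-Y,p_c-c\rangle_{\hat D}\le\|p_c-c\|_{2,\hat D}.$$
Averaging (10) over the sample shows that the expected empirical error of the output is at most $\frac54\mathrm{err}(c)+\frac\eta2$. The signs of members of $\mathcal P_k$ have VC dimension at most $N_k$, so the VC bound completes the proof. ∎

## Appendix A: Proof of Lemma 3

Let $c$ be a half-space, let $\chi$ be a nonconstant parity on other coordinates, and put $f=(2c+\chi)/3$. Since $cf\ge\frac13$ everywhere, the classifier $g$ provided by (7) satisfies
$$\mathbb P\{g\ne c\}\le3\epsilon. \tag{11}$$

First, take $c=x_1$ and $\chi$ of degree $j$. Then $3M_wf=2w(1)x_1+w(j)\chi$. Each value of $(x_1,\chi)$ has probability $\frac14>3\epsilon$, so $g\equiv c$. This requires $|w(j)|<2w(1)$, which proves the first two claims.

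Next, let $c$ be the majority of $x_1,\dots,x_N$, and let $\chi=x_{N+1}$. Then $3M_wf=2M_wc+\chi$. The function $M_wc$ is odd and symmetric, so it takes constant values $\pm\beta$ on the two layers $\sum_{i\le N}x_i=\pm1$. Each of these layers has probability $p_N\ge1/(2\sqrt N)$. As $p_N/2>3\epsilon$, (11) forces $g=c$ on both layers, for both values of $\chi$. Hence, $2\beta-1>-2\beta+1$, that is, $\beta>\frac12$.

Consider the total influence
$$\mathrm{Inf}(h)=\sum_S|S|h_S^2=\tfrac14\sum_i\mathbb E\big(h(\mathbf X)-h(\mathbf X^{\oplus i})\big)^2,$$
where $\mathbf X^{\oplus i}$ is $\mathbf X$ with bit $i$ flipped. Majority changes its value only on edges between the two middle layers. Therefore,
$$\mathrm{Inf}(M_wc)\ge\tfrac14\mathrm{Inf}(c),\qquad\mathrm{Inf}(c)=(N+1)p_N\ge\tfrac12\sqrt N .$$
Let $J=10^{-6}N$. By (2), $\sum_{|S|\le J}|S|c_S^2\le7\sqrt J$. If $|w(j)|<\frac13$ for all $j\in(J,N]$, then
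$$\tfrac14\mathrm{Inf}(c)\le\sum_S|S|\,w(|S|)^2c_S^2\le28\sqrt J+\tfrac19\mathrm{Inf}(c).$$
This gives $\mathrm{Inf}(c)\le0.21\sqrt N$, a contradiction. ∎

## Appendix B: Proof of Lemma 4

Let $H$ act on functions of two bits $z_1,z_2$ by multiplying the Fourier levels $0,1,2$ by $w(a),w(a+\ell),w(a+2\ell)$, respectively. We first prove the following statement.

**Claim.** *Suppose $|h|\le\frac12$, $|Hh|\ge\gamma$ everywhere, and $\mathbb E[h\,\mathsf{sign}[Hh]]=-v$, where $0<\gamma\le1$ and $v>0$. Then $\gamma v\le48\epsilon$.*

Assume that $\gamma v>48\epsilon$. Put $b=\gamma/3$, and choose an integer $m$ with $\alpha=2^{-m}\in(b/8,b/4]$. Since $v\le\frac12$, we have $\alpha>\epsilon$, so $m\le a$. On distinct coordinates, define
$$G=\prod_{i=1}^m\frac{x_i+x_i'}2\ \prod_{i=m+1}^ax_i .$$
This polynomial is homogeneous of degree $a$, takes values in $\{0,\pm1\}$, and is nonzero with probability $\alpha$.

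Let $x_0$ be another coordinate, and let $z_1,z_2$ be parities of two further disjoint blocks of $\ell$ bits. Set $f=bx_0+G\,h(z)$. Then $|f|\le1$ and $\langle f,x_0\rangle=b$. By homogeneity,
$$M_wf=bx_0+G\cdot Hh(z).$$
We bound the correlation of $g=\mathsf{sign}[M_wf-\theta]$ with $f$.

- If $|\theta|\le b$, then $g=G\,\mathsf{sign}[Hh]$ on $\{G\ne0\}$, because $2b<\gamma$. This event contributes $-\alpha v$, and its complement contributes at most $b$.
- If $|\theta|>b$, then $g$ is constant on $\{G=0\}$, so that event contributes zero. The correlation is at most $\alpha\le b-\alpha v$.

In both cases, $\langle f,g\rangle\le b-\alpha v$. Since $\alpha v>\gamma v/24>2\epsilon$, this contradicts (7) with $c=x_0$. The claim follows.

*Part (a).* If $w(a)<0$, apply the claim to $h\equiv\frac12$, with $\gamma=|w(a)|/2<1$ and $v=\frac12$.

*Part (b).* We may assume that $|w(a+2\ell)|=(1-2\kappa)/P$ with $0<\kappa\le\frac12$. Put $\sigma=(1-\kappa)/P$ and
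$$h=\frac14\Big(\frac\sigma{w(a)}+\frac{\sigma(z_1+z_2)}{w(a+\ell)}+z_1z_2\Big).$$
Then $|h|\le(\sigma P+1)/4\le\frac12$, and
$$4Hh=\sigma(1+z_1+z_2)+w(a+2\ell)z_1z_2 .$$
Hence, $|Hh|\ge\kappa/(4P)$, and this number is less than one because $P>\frac32$. Moreover,
$$\mathsf{sign}[Hh]=\mathsf{sign}[1+z_1+z_2]=\tfrac12(1+z_1+z_2-z_1z_2).$$
It follows that $\mathbb E[h\,\mathsf{sign}[Hh]]=(\sigma P-1)/8=-\kappa/8$. The claim gives $\kappa^2\le1536\,\epsilon P$, and so $2\kappa\le80\sqrt{\epsilon P}$. ∎

## Appendix C: Proof of Theorem 4(b)

We make the label a fair coin on a small set $A$, in such a way that the projection has the wrong sign on another set about a quarter as large. Fix $\delta\in(0,1)$ and an integer $m\ge1$. Let $\alpha=2^{-m}$ and $r=3m+6$, and let $\mu$ be the uniform measure on $\mathbb F_2^r$.

**Two sets with flat spectra.** We use the graphs of vectorial bent functions [20]. Suppose $2\nu+s=r$ with $s\le\nu$. Let $\Lambda:\mathbb F_{2^\nu}\to\mathbb F_2^s$ be linear and onto, and define
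$$\Gamma_s=\{(x,y,\Lambda(xy)):x,y\in\mathbb F_{2^\nu}\}\subseteq\mathbb F_2^r .$$
Then $\mu(\Gamma_s)=2^{-s}$. For nonzero $\zeta\in\mathbb F_2^s$, the bilinear form $\zeta\cdot\Lambda(xy)$ is nondegenerate. Hence, the Fourier coefficient of $\mathbf 1_{\Gamma_s}$ at $\xi$ has modulus $2^{-(r+s)/2}$ whenever the last $s$ bits of $\xi$ are not all zero. At every other nonzero $\xi$, the coefficient vanishes.

Let $A=\Gamma_m$. By averaging, some translate $B$ of $\Gamma_{m+2}$ satisfies $\mu(A\cap B)\le\alpha^2/4$. Let $\Sigma$ be the set of $\xi$ at which the coefficients of $\mathbf 1_A$ and $\mathbf 1_B$ have a nonnegative product, so that $0\in\Sigma$. Let $\Pi$ be the projection onto the characters in $\Sigma$, and put $U=2\Pi-\mathrm{Id}$.

The coefficients of $U\mathbf 1_A$ and $2\cdot\mathbf 1_B$ agree whenever the last $m$ bits of $\xi$ are not all zero. There are fewer than $\alpha2^r$ other nonzero $\xi$, and each contributes at most $\alpha2^{-r}$ to the squared distance. The character $\xi=0$ contributes $\alpha^2/4$. Since $U$ is an isometry and $U^2=\mathrm{Id}$, we obtain
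$$\|U\mathbf 1_A-2\cdot\mathbf 1_B\|_2\le2\alpha,\qquad\|U\mathbf 1_B-\tfrac12\mathbf 1_A\|_2\le\alpha .$$

Let $h=1-\mathbf 1_A-\delta\mathbf 1_{B\setminus A}$, which takes values in $[0,1]$. Using also $\|\mathbf 1_{A\cap B}\|_2\le\alpha/2$, we get
$$\Pi h=1-\big(\tfrac12+\tfrac\delta4\big)\mathbf 1_A-\big(1+\tfrac\delta2\big)\mathbf 1_B+E,\qquad\|E\|_2\le2\alpha .$$
By Chebyshev's inequality, $\Pi h<0$ on a set $B'\subseteq B\setminus A$ with $\mu(B')\ge\alpha/4-17\alpha^2/\delta^2$.

**Realizing $\Pi$ as a degree cutoff.** Let $k\ge4^r$ and $K=\lceil k/2^{r-1}\rceil$. For each nonzero $a\in\mathbb F_2^r$, create
$$n_a=K+\sum_{\zeta\in\Sigma\setminus\{0\}}(-1)^{a\cdot\zeta}\ \ge1$$
coordinates of type $a$. Let $z\in\mathbb F_2^r$ be the sum of the types of the coordinates that equal $-1$. Then $z$ is uniform. For $\xi\neq0$, the character $(-1)^{\xi\cdot z}$ is a parity of degree
$$\sum_{a:\,a\cdot\xi=1}n_a=2^{r-1}\big(K-\mathbf 1\{\xi\in\Sigma\}\big).$$
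This degree is at most $k-1$ exactly when $\xi\in\Sigma$. Add one more coordinate $x_0$ and set $f=x_0h(z)$. Then $p_k^*=x_0\,\Pi h(z)$.

**Comparing the errors.** Since $h\ge0$, the half-space $x_0$ is optimal among all classifiers. Thus,
$$\pi_0=\mathsf P_{opt}=\tfrac12\big(\alpha+\delta\mu(B\setminus A)\big)\le\tfrac\alpha2\big(1+\tfrac\delta4\big),$$
and $\pi_0$ does not depend on $k$.

Given $z\in A$, every classifier has conditional error $\frac12$. Given $z\in B'$, the classifier $\mathsf{sign}[p_k^*-\theta]$ is nonincreasing in $x_0$, so its conditional error is at least $\frac12$. Therefore, for every $\theta$,
$$\mathrm{err}(\mathsf{sign}[p_k^*-\theta])\ge\frac\alpha2\Big(\frac54-\frac{17\alpha}{\delta^2}\Big).$$
Taking $\delta$ small and then $m$ large completes the proof. ∎
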